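# The Time-Accuracy Trade-Off of ADSampling: A Short Proof by Comparing Volumes

Claude

*Autonomous unpublished manuscript*

## Abstract

`ADSampling`, due to Gao and Long, decides whether two vectors in $\mathbb R^D$ are within distance $r$ by reading their randomly rotated coordinates one at a time. Their main theorem says that, at failure probability $\delta$, a pair at distance $(1+\alpha)r$ is dismissed after $O(\min(D,\,1+\alpha^{-2}\log(D/\delta)))$ coordinates in expectation. The original proof quotes a concentration inequality for random projections and then estimates an integral. We give a short, self-contained proof with explicit constants. Its one geometric step is to rescale the coordinates already read and compare two volumes. The rest is the inequality $1+t\le e^t$, a union bound and a geometric series.

## 1 Introduction

Approximate nearest neighbor search in high dimensions spends much of its time checking whether a candidate lies within a given distance of the query. Gao and Long [5] named this check the *distance comparison operation* (DCO) and proposed the randomized method `ADSampling` for it. Their main theorem [5, Theorem 3.4] shows that a candidate whose distance exceeds the threshold by a fixed factor is discarded in expected time logarithmic in the dimensionality.

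The work in their proof lies in two places. One is a concentration inequality quoted from [8], where it is derived from the isoperimetric inequality on the sphere. The other is an appendix that bounds the expected running time by an integral.

Both can be avoided. **First**, each event that we need to bound corresponds to a sector of the unit ball, and its probability is the relative volume of that sector. After the sampled coordinates are rescaled, the sector fits inside a ball of known radius. This bounds its volume, and one computation covers both overestimates and underestimates of the distance. **Second**, once the slack of the test is at most half of the distance gap, the probability that the method is still running decays geometrically.

This paper makes the following contributions.

1. We prove the required tail bound from the determinant of a diagonal matrix. The bound itself is known [2]; the contribution is its proof. (Section 3.1)
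2. We deduce the theorem of Gao and Long in a few lines, for the unchanged algorithm, for all distance gaps at once and with explicit constants. (Section 3.2)

Section 2 recalls the problem and the method, Section 4 discusses earlier work, and Section 5 concludes.

## 2 The Distance Comparison Operation and `ADSampling`

Let $D\ge2$. Fix an object $\mathbf o\in\mathbb R^D$, a query $\mathbf q\in\mathbb R^D$ and a threshold $r>0$, and write $dis=\|\mathbf o-\mathbf q\|$. For a vector $\mathbf v$, let $\mathbf v|_d$ consist of its first $d$ coordinates.

**Definition 2.1 (Distance Comparison Operation [5]).** The object is *positive* if $dis\le r$ and *negative* if $dis>r$. A DCO must report which case holds, together with the value of $dis$ in the positive case. The *distance gap* of a negative object is $\alpha=(dis-r)/r$.

**The Method.** `ADSampling` has a parameter $\epsilon_0>0$. It works with $\mathbf y=P(\mathbf o-\mathbf q)$, where $P$ is a uniformly random $D\times D$ orthogonal matrix. For $d=1,2,\dots,D-1$ in turn, it tests whether

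$$
\sqrt{D/d}\;\big\|\mathbf y|_d\big\|>\big(1+\epsilon_0/\sqrt d\big)\,r. \tag{1}
$$

The first time that (1) holds, it stops and reports "negative". If this never happens, it reads the last coordinate and answers exactly, using $\|\mathbf y\|=dis$. A *failure* is a wrong answer. We write $\hat D\le D$ for the number of coordinates read. The object and the query are rotated beforehand, so the DCO takes $O(\hat D)$ time.

**Normalization.** If $dis=0$, then (1) never holds and the answer is exact, so assume $dis>0$. For $\mathbf v\ne\mathbf 0$, put

$$
L_d(\mathbf v)=\sqrt D\;\big\|\mathbf v|_d\big\|\,/\,\|\mathbf v\|,
$$

and abbreviate $L_d=L_d(\mathbf y)$. Then (1) reads

$$
L_d>\frac{r}{dis}\big(\sqrt d+\epsilon_0\big). \tag{2}
$$

The only probabilistic fact we use about $P$ is that the direction $\mathbf y/\|\mathbf y\|$ is uniform on the unit sphere.

## 3 Analysis of `ADSampling`

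### 3.1 Rescaling the Sampled Dimensions

**Lemma 3.1.** *Let $1\le d\le D$ and $a>0$. Let $E$ be the event $\{L_d\ge a\}$ if $a\ge\sqrt d$, and the event $\{L_d\le a\}$ if $a<\sqrt d$. Then*

$$
\mathbb P\{E\}\le e^{-(a-\sqrt d)^2/2}.
$$

*Proof.* Let $B$ be the unit ball of $\mathbb R^D$, and let $C$ be the set of nonzero $\mathbf v\in B$ for which $L_d(\mathbf v)$ satisfies the inequality defining $E$. Membership in $C$ depends only on direction, and a uniform point of $B$ has a uniform direction. Hence $\mathbb P\{E\}=\operatorname{vol}(C)/\operatorname{vol}(B)$.

Let $M$ be the linear map that multiplies the first $d$ coordinates by $\sqrt d/a$ and fixes the others. For $\mathbf v\in C$,

$$
\frac{\|M\mathbf v\|^2}{\|\mathbf v\|^2}
=1+\Big(\frac d{a^2}-1\Big)\frac{L_d(\mathbf v)^2}{D}
\le 1+\frac{d-a^2}{D}
\le e^{(d-a^2)/D}.
$$

The first inequality holds because, in both cases of the lemma, the product of $d/a^2-1$ and $L_d(\mathbf v)^2-a^2$ is at most zero.

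So $M(C)$ lies in a ball of radius $e^{(d-a^2)/(2D)}$, which has volume $e^{(d-a^2)/2}\operatorname{vol}(B)$. On the other hand, $\operatorname{vol}(M(C))=(\sqrt d/a)^d\operatorname{vol}(C)$. Comparing the two volumes and using $a/\sqrt d\le e^{a/\sqrt d-1}$ gives

$$
\mathbb P\{E\}\le\Big(\frac a{\sqrt d}\Big)^{d}e^{(d-a^2)/2}
\le e^{a\sqrt d-d+(d-a^2)/2}
=e^{-(a-\sqrt d)^2/2}. \tag{3}
$$

∎

### 3.2 The Time-Accuracy Trade-Off

**Failure Probability Analysis.** The method can err only by stopping early on a positive object.

**Lemma 3.2.** *`ADSampling` never fails on a negative object. On a positive object, it fails with probability at most $De^{-\epsilon_0^2/2}$.*

*Proof.* An early stop reports "negative" and a complete scan is exact, which gives the first claim. If $dis\le r$, then by (2) a failure requires $L_d>\sqrt d+\epsilon_0$ for some $d<D$. By Lemma 3.1, each of these $D-1$ events has probability at most $e^{-\epsilon_0^2/2}$. The union bound gives the second claim. ∎

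**Time Complexity Analysis.** For a negative object, we wait until the slack $\epsilon_0/\sqrt d$ has dropped to $\alpha/2$.

**Lemma 3.3.** *For every $\epsilon_0>0$ and every negative object with distance gap $\alpha$,*

$$
\mathbb E[\hat D]\le 1+\frac{4\epsilon_0^2}{\alpha^2}+8\Big(1+\frac1\alpha\Big)^2 .
$$

*Proof.* Let $4\epsilon_0^2/\alpha^2\le d<D$, so that $\epsilon_0\le\alpha\sqrt d/2$. If $\hat D>d$, then (2) is false at $d$, and hence

$$
L_d\le\frac{\sqrt d+\epsilon_0}{1+\alpha}\le\sqrt d-\frac{\alpha\sqrt d}{2(1+\alpha)} .
$$

Lemma 3.1 gives $\mathbb P\{\hat D>d\}\le e^{-cd}$ with $c=\alpha^2/(8(1+\alpha)^2)$. For the smaller values of $d$, we bound this probability by $1$. Thus

$$
\mathbb E[\hat D]=\sum_{d=0}^{D-1}\mathbb P\{\hat D>d\}
\le 1+\frac{4\epsilon_0^2}{\alpha^2}+\sum_{d\ge1}e^{-cd},
$$

and the last sum equals $1/(e^c-1)\le1/c$. ∎

Choosing $\epsilon_0$ now yields the theorem of Gao and Long.

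**Theorem 3.4.** *Let $0<\delta<1$ and $\epsilon_0=\sqrt{2\ln(D/\delta)}$. On a positive object, `ADSampling` fails with probability at most $\delta$. On a negative object with distance gap $\alpha$, it never fails, and*

$$
\mathbb E[\hat D]\le\min\Big(D,\;17+\frac{32}{\alpha^2}\ln\frac D\delta\Big).
$$

*Proof.* The claims about failure are Lemma 3.2. For the last claim, use $\hat D\le D$ and Lemma 3.3. Since $\ln(D/\delta)>\ln2>2/3$, we have $8(1+1/\alpha)^2\le16+16\alpha^{-2}\le16+24\alpha^{-2}\ln(D/\delta)$. ∎

**Remarks.** The bound is written in [5] as $O(\min(D,\alpha^{-2}\log(D/\delta)))$. For $\alpha\le\epsilon_0$, Theorem 3.4 gives exactly this form, because then $17\le34\,\alpha^{-2}\ln(D/\delta)$. For $\alpha>\epsilon_0$, it gives $O(1)$, which is also what [5, Appendix A] proves in that range. A constant term is unavoidable there, since $\hat D\ge1$.

**The Present Proof vs. Earlier Arguments.** The union bound and the tail-sum formula for $\mathbb E[\hat D]$ are used here as in [5]. The two substantial steps are different.

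1. *The tail bound.* The proof in [5] relies, through [8], on concentration of measure on the sphere. One could substitute the elementary argument of Dasgupta and Gupta [2]. That argument represents a random direction by independent Gaussians, uses the moment generating function of their squares, applies Markov's inequality and optimizes a parameter for each tail. Lemma 3.1 needs none of these steps. Its map $M$ is read off from the statement: it moves the level $a$ to the typical value $\sqrt d$.
2. *The running time.* The proof in [5] compares the tail sum with an integral, changes variables and reduces to a convergent improper integral. It assumes $\epsilon_0\ge1$ and treats $\alpha>\epsilon_0$ by a separate monotonicity argument. Lemma 3.3 sums one geometric series and holds for all $\alpha,\epsilon_0>0$.

## 4 Related Work

**Distance Comparison Operations.** The problem, the algorithm and the theorem are due to Gao and Long [5]. Lemmas 3.2 and 3.3 are explicit versions of their lemmas with the same numbers. Deng et al. [3] and Yang et al. [9] replace the random rotation by one adapted to the data, and so analyze different algorithms. Zheng et al. [10] benchmark these methods and quote the running time from [5]. Loh and Lee [6] point out that the guarantee in [5] contains an unspecified constant, and use exact Beta quantiles for a related test on binary codes. We know of no earlier proof of Theorem 3.4 other than the original one.

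**Concentration for Random Projection.** Tail bounds for $L_d$ are the core of the Johnson–Lindenstrauss lemma. Elementary proofs were given by Frankl and Maehara [4] and by Dasgupta and Gupta [2]. The first bound in (3) equals $\exp(\frac d2(1-\beta+\ln\beta))$ with $\beta=a^2/d$, which is the bound of [2, Lemma 2.2]. Our rescaling is a geometric counterpart of the exponential tilting behind their proof.

**Volume Arguments on the Sphere.** The idea of bounding a spherical measure by enclosing the corresponding sector in a ball comes from the classical estimate for spherical caps; see Ball [1, Lemma 2.2] and Tkocz [7]. There the enclosing ball is translated along the axis of the cap. Here it stays centered and the sector is first deformed linearly, which handles any number of coordinates and both tails. We do not know of an earlier use of this variant, although so short an argument may have been noticed before.

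## 5 Conclusion and Discussion

The time-accuracy trade-off of `ADSampling` follows from one comparison of volumes, a union bound and a geometric series. We close with two by-products.

(1) Taking $a=(1\pm\epsilon)\sqrt d$ in Lemma 3.1 gives $\mathbb P\{|L_d/\sqrt d-1|>\epsilon\}\le2e^{-d\epsilon^2/2}$ for all $\epsilon>0$; the lower tail is empty when $\epsilon\ge1$. So the constant $c_0$ left unspecified in [5] can be taken to be $1/2$, as also follows from [2].

(2) In practice, the test (1) is run only when $d$ is a multiple of a batch size $\Delta_d$. Lemma 3.2 is unaffected. In Lemma 3.3, start from $\mathbb E[\hat D]\le\Delta_d\sum_{j\ge0}\mathbb P\{\hat D>j\Delta_d\}$. The same argument gives the same bound, with the leading $1$ replaced by $\Delta_d$.
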